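\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\St}{\mathcal S}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mom}{\mathfrak m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spec}{spec}

\title{Emergence of Gaussian Distributions in Transformer Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax self-attention with affine feed-forward layers preserves Gaussian token distributions. We prove that it also creates them. When attention is repulsive and dominates the feed-forward term, the dynamics satisfy an $H$-theorem: the relative entropy to a Gaussian solution, corrected by a kernel energy, is dissipated up to an exponentially small error. The input may be arbitrarily far from Gaussian.

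For time-varying controls, we give one explicit single-head Transformer, independent of the data, that steers every compactly supported density of finite entropy to a prescribed nondegenerate Gaussian. Any fixed Wasserstein accuracy holds at all depths in $[0,T]$ outside a set of length polylogarithmic in $T$.

For time-invariant parameters and a feed-forward term of small size $\eps$, almost every prompt of $n$ tokens acquires Gaussian moments on average over depth. The error is of order $n^{-1/2}$, up to logarithms and powers of $\eps$, plus $e^{-c/\eps}$. For symmetric parameters we also obtain a non-perturbative result with a sharp threshold. Below it, all stable equilibria become exactly Gaussian as $n\to\infty$. Above it, the tokens diverge.
\end{abstract}

\section{Introduction}

A deep Transformer \cite{vaswani} can be modeled as a system of interacting particles, called tokens, in which depth plays the role of time and the weights are controls \cite{sander,glpr23,glpr25}. With many tokens, the state is a probability measure that solves a nonlocal continuity equation. Castin, Ablin, Carrillo and Peyr\'e \cite{castin} observed that this equation preserves Gaussian measures. Alcalde, Ji and Zuazua \cite{ajz} added affine feed-forward layers and studied the resulting system for the mean and covariance, the \emph{Gaussian Transformer}. They proved that any nondegenerate Gaussian can be steered to any other. They also showed that repulsive attention can balance an expanding feed-forward term and produce a stable nondegenerate covariance.

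These results describe a finite-dimensional family inside an infinite-dimensional state space, and real inputs do not belong to it. Already for Gaussian mixtures the moment equations do not close \cite[Section 6]{ajz}. The scope of the Gaussian theory therefore depends on one question: \emph{does the Gaussian Transformer describe what happens at large depth to inputs that are not Gaussian?}

We show that it does, in the stabilizing regime specified below. There are three obstacles. (i) The dynamics contain no diffusion and have non-Gaussian atomic equilibria. (ii) The softmax denominator is nonlinear in the measure and is not bounded uniformly. (iii) The denominator is not constant even at the Gaussian equilibrium, which spoils the natural entropy identity at leading order.

\subsection{Our contributions}

\begin{itemize}
\item We identify softmax attention with an affine feed-forward term as a normalized Stein variational flow toward the Gaussian solution (Lemma~\ref{lem:stein}). We then prove an $H$-theorem for it (Theorem~\ref{thm:H}). It rests on a functional inequality valid for all compactly supported probability measures, with constants independent of the support (Proposition~\ref{prop:diss}).

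\item For time-varying parameters, we prove that the controls
\[
A=\eps(t)I,\quad B=\eps(t)\hat\Sigma^{-1},\quad V=-I,\quad b=\hat\mu,\qquad \eps(t)=\log^{-2}(e+t),
\]
drive every compactly supported density of finite entropy to $\mathcal N(\hat\mu,\hat\Sigma)$, along a set of times of density one (Theorem~\ref{thm:reach}). The same controls work for all inputs.

\item For time-invariant parameters with a feed-forward term of size $\eps\le\eps_0$, the Gaussian equilibrium of \cite{ajz} attracts every such density on average over depth, up to an error $e^{-c/\eps}$ (Theorem~\ref{thm:mf}). The same holds for almost every finite prompt, with an additional error of nearly Monte Carlo order (Theorem~\ref{thm:tokens}). The depth may be arbitrarily large compared with the number of tokens.

\item For $V=-I$ and symmetric positive definite $B$ and $AB^{-1}$, we find the exact threshold (Theorem~\ref{thm:threshold}). If $\lambda_{\max}(A)<1$, the moments of every stable equilibrium of $n$ tokens are Gaussian up to $O(n^{-\alpha})$, with no residual error. If $\lambda_{\max}(A)>1$, almost every prompt diverges, although the Gaussian Transformer is still stable.
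\end{itemize}

The dynamical statements concern averages over depth, or all depths outside a small set. We do not prove that individual trajectories converge, and we do not know whether the term $e^{-c/\eps}$ can be removed. Constants depend on the dimension.

\subsection{Why Gaussians emerge}

Take $B=I$, $V=-I$, $A=\eps I$, $b=0$, and let $k(x,y)=e^{x\cdot y}$ and $\gamma=\mathcal N(0,\eps I)$. Since $\nabla_yk=xk$, the velocity of a token $x$ in a context $\rho$ is
\[
\eps x-\frac{\int y\,k(x,y)\,\dd\rho(y)}{\int k(x,y)\,\dd\rho(y)}
=\eps\,\frac{\int\big[\nabla_yk(x,y)+k(x,y)\nabla\log\gamma(y)\big]\dd\rho(y)}{\int k(x,y)\,\dd\rho(y)}.
\]
The numerator on the right is the velocity of Stein variational gradient descent (SVGD) \cite{liuwang} with target $\gamma$, which decreases the relative entropy to $\gamma$. The work lies in the denominator. We use the fact that attention is a Markov operator to control its nonlinear part by a second Lyapunov functional. Its Gaussian part is nearly constant on polynomials of degree up to $c/\eps$, and this is the origin of the error $e^{-c/\eps}$.

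\subsection{Related work}

\paragraph{Asymptotics of Transformer dynamics.}
Most long-time results concern clustering and collapse \cite{glpr23,glpr25}, or stationary states on the sphere \cite{burger}. Diffusion equations arise in low-temperature limits \cite{sander,bruno}. The Gaussian analyses \cite{castin,ajz} are closest to ours and assume Gaussian inputs. Stability and fluctuation theorems \cite{chen,cole,clt} compare finite and infinite contexts, and do not identify a limit in depth. To our knowledge, attraction of general inputs toward a nondegenerate Gaussian has not been proved before for dot-product softmax attention.

\paragraph{Reachability.}
The controls in \cite[Theorem 3.2]{ajz} connect two given Gaussians, and those in \cite{grr} match finitely many given measures. In both cases they depend on the inputs. General approximation theorems for maps between measures \cite{furuya} apply on compact sets of inputs, with a network that depends on the accuracy. We reach only Gaussian targets, but with one explicit head and no nonlinear feed-forward layer.

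\paragraph{Stein flows and normalized kernels.}
Entropy dissipation for SVGD is well known \cite{liu,korba}. Our passage to finitely many tokens adapts the joint-entropy argument of Banerjee, Balasubramanian and Ghosal \cite{bbg}. Our second functional is a squared maximum mean discrepancy, as in \cite{arbel}. Normalized kernel fields also occur in drifting models. For those, \cite{bala} gives finite-particle entropy estimates and \cite{steph} proves local convergence of a multihead flow near a Gaussian. Ganguly and Sengupta \cite{ganguly} control the denominator of Gaussian-kernel attention after integration against the token law. Lemma~\ref{lem:schur} follows the same principle in a different norm.

\subsection{Organization of the paper}

Section~\ref{sec:model} presents the model and proves the $H$-theorem. Section~\ref{sec:reach} treats time-varying controls and Section~\ref{sec:asym} time-invariant ones. Section~\ref{sec:concl} lists open questions. Two technical lemmas are proved in Appendix~\ref{app}.

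\section{Transformer dynamics with non-Gaussian initial conditions}\label{sec:model}

Let $A,B,V\in\R^{d\times d}$ and $b\in\R^d$ depend continuously on $t$, and set
\[
\Gamma[\rho](x)=Ax+b+V\,\frac{\int y\,e^{y^\top Bx}\,\dd\rho(y)}{\int e^{y^\top Bx}\,\dd\rho(y)}.
\]
We study the token system and its mean-field version,
\begin{gather}
\dot x_i=\Gamma[\rho^n_t](x_i),\qquad \rho_t^n=\frac1n\sum_{j=1}^n\delta_{x_j(t)},\label{eq:ode}\\
\partial_t\rho_t+\dv\big(\rho_t\Gamma[\rho_t]\big)=0.\label{eq:pde}
\end{gather}
An invertible change of variables $x\mapsto S(t)x$ preserves their form and acts by
\begin{equation}\label{eq:change}
(A,B,V,b)\mapsto\big(SAS^{-1}+\dot SS^{-1},\ S^{-\top}BS^{-1},\ SVS^{-1},\ Sb\big).
\end{equation}
For compactly supported $\rho_0$, equation \eqref{eq:pde} has a unique global solution with locally bounded support, obtained by transporting $\rho_0$ along the flow of $\Gamma[\rho_t]$. This is proved in \cite{castin} for $A=0$, $b=0$. The general case follows by appending a constant coordinate and using \eqref{eq:change}. We call $\rho_0$ \emph{admissible} if it is a compactly supported probability density with $\int\rho_0\log\rho_0<\infty$.

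By \cite[Proposition 2.1]{ajz}, $\gamma_t=\mathcal N(\mu,\Sigma)$ solves \eqref{eq:pde} when
\begin{equation}\label{eq:gauss}
\dot\mu=(A+V+V\Sigma B)\mu+b,\qquad
\dot\Sigma=(A+V\Sigma B)\Sigma+\Sigma(A+V\Sigma B)^\top.
\end{equation}

We write $\Sigma\succ0$ for symmetric positive definite matrices, and $|\cdot|$ for Euclidean and operator norms. Distances to $\gamma=\mathcal N(\mu,\Sigma)$, $\Sigma\succ0$, are measured in the standardized variable $z(x)=\Sigma^{-1/2}(x-\mu)$:
\[
\mom_k(\rho|\gamma)=\max_{|\beta|\le k}\Big|\int z^\beta\,\dd(\rho-\gamma)\Big|,\qquad
\mathcal W(\rho|\gamma)=W_2\big(z_\#\rho,\mathcal N(0,I)\big).
\]
Thus a collapse of the tokens does not make these distances small. Convergence of all moments to those of a Gaussian implies convergence in $W_2$. Hence for each $\delta>0$ there is $k=k(\delta,d)$ such that
\begin{equation}\label{eq:mm}
\mathcal W(\rho|\gamma)>\delta\quad\Longrightarrow\quad \mom_k(\rho|\gamma)>1/k.
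\end{equation}

All our theorems assume $B\succ0$. By \eqref{eq:change} with $S=B^{1/2}$, \emph{we take $B=I$ for the rest of this section.}

\subsection{Attention as a normalized Stein flow}

Let $\F$ be the Bargmann--Fock space \cite{bargmann} of real power series $f=\sum f_\beta x^\beta$ with $\|f\|^2=\sum\beta!f_\beta^2<\infty$. For vector fields we sum over components. With $e_y(x)=e^{x\cdot y}$ we have $f(y)=\langle f,e_y\rangle$, and $|f(\zeta)|\le\|f\|e^{|\zeta|^2/2}$ on $\mathbb C^d$. The softmax denominator $Z_\rho=\int e_y\,\dd\rho(y)$ belongs to $\F$ whenever $\int e^{|y|^2/2}\dd\rho<\infty$, and then
\begin{equation}\label{eq:embed}
\int f\,\dd\rho=\langle f,Z_\rho\rangle\qquad(f\in\F).
\end{equation}
In particular, $e^{\theta|x|^2}=Z_{\mathcal N(0,2\theta I)}\in\F$ for $0<\theta<1/2$.

Let $\F^\infty$ consist of those $f$ with $\sum|\beta|^j\beta!f_\beta^2<\infty$ for all $j$. It is stable under differentiation and multiplication by polynomials. It contains $Z_\rho$ if $\rho$ is compactly supported, or Gaussian with covariance $\prec I$. Comparing coefficients gives, on $\F^\infty$,
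\begin{equation}\label{eq:ccr}
\langle x_if,g\rangle=\langle f,\partial_ig\rangle,\qquad \|xf\|^2=\|\nabla f\|^2+d\|f\|^2 .
\end{equation}

For a compactly supported probability measure $\rho$ and $\gamma=\mathcal N(\mu,\Sigma)$, define
\begin{gather*}
Z=Z_\rho,\qquad G=Z_\gamma=e^{\mu\cdot x+x\cdot\Sigma x/2},\qquad D=Z-G,\qquad m(x)=\mu+\Sigma x,\\
w=mZ-\nabla Z=mD-\nabla D,\qquad v=w/Z=\nabla\log(G/Z).
\end{gather*}
The Stein operator of $\gamma$ acts on vector fields by $\St g=\dv g-\Sigma^{-1}(x-\mu)\cdot g$.

\begin{lemma}[Stein representation]\label{lem:stein}
We have $\Gamma[\rho]=\Gamma[\gamma]-Vv$. Moreover, for every vector field $g\in\F^\infty$,
\[
\int\St g\,\dd\rho=\langle\Sigma^{-1}g,w\rangle .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\Gamma[\rho]=Ax+b+V\nabla\log Z_\rho$. By \eqref{eq:embed} and \eqref{eq:ccr}, the integral equals $\langle g,xZ\rangle-\langle\Sigma^{-1}g,\nabla Z-\mu Z\rangle=\langle\Sigma^{-1}g,w\rangle$.
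\end{proof}

The next lemma is an instance of Schur's test. It replaces all pointwise bounds on the denominator. Put
\[
\|f\|_\rho^2=\int|f|^2\,\frac{\dd\rho}{Z},\qquad \omega(x)=(d+|x|^2)^{1/2}.
\]

\begin{lemma}[Softmax normalization]\label{lem:schur}
For every compactly supported probability measure $\rho$, every function $f$ and vector field $g$ in $\F^\infty$, and every $\theta\in[0,1)$,
\[
\|f\|_\rho\le\|f\|,\qquad \|\omega^{-1}\dv g\|_\rho\le\|g\|,\qquad
\int e^{\theta|x|^2}\frac{\dd\rho}{Z}\le(1-\theta)^{-d}.
\]
\end{lemma}
\begin{proof}
For continuous $\varphi$, the inequality $2\varphi(x)\varphi(y)\le\varphi(x)^2+\varphi(y)^2$ gives
\[
\Big\|\int\varphi(y)e_y\,\dd\rho(y)\Big\|^2=\iint\varphi(x)\varphi(y)e^{x\cdot y}\,\dd\rho\,\dd\rho\le\int\varphi^2Z\,\dd\rho .
\]
With $\varphi=f/Z$ we obtain $\|f\|_\rho^2=\langle f,\int\varphi(y)e_y\,\dd\rho\rangle\le\|f\|\,\|f\|_\rho$.

Next, $\dv g(y)=\langle g,h_y\rangle$ with $h_y=xe_y$, and
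\[
|\langle h_y,h_{y'}\rangle|=|d+y\cdot y'|\,e^{y\cdot y'}\le\omega(y)\omega(y')e^{y\cdot y'}.
\]
Hence $\|\int\varphi(y)h_y\,\dd\rho\|^2\le\int\varphi^2\omega^2Z\,\dd\rho$, and the choice $\varphi=\dv g/(\omega^2Z)$ gives the second bound.

For the third, expand $e^{\theta|x|^2}=\sum_\beta\theta^{|\beta|}x^{2\beta}/\beta!$ and use $\|x^\beta\|_\rho^2\le\beta!$.
\end{proof}

\subsection{The $H$-theorem}

Write $U=-V$ and define
\[
\mathcal P(\rho)=\int\St(Uv)\,\dd\rho,\qquad
\mathcal E(\rho)=\langle\Gamma[\gamma]\cdot\nabla D,D\rangle+\int\nabla D\cdot Uv\,\dd\rho .
\]
Let $\gamma_t$ solve \eqref{eq:gauss} with $0\prec\Sigma\prec I$, and let $\rho_t$ be a compactly supported solution of \eqref{eq:pde}, possibly atomic. By \eqref{eq:embed} and Lemma~\ref{lem:stein},
\begin{equation}\label{eq:energy}
\frac{\dd}{\dd t}\frac{\|D_t\|^2}{2}=\int\nabla D_t\cdot\Gamma[\rho_t]\,\dd\rho_t-\int\nabla D_t\cdot\Gamma[\gamma_t]\,\dd\gamma_t=\mathcal E(\rho_t).
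\end{equation}
Suppose also that $\rho_0$ is admissible. Along a characteristic of $\Gamma[\rho_t]$, the derivative of $\log\rho_t$ is $-\dv\Gamma[\rho_t]$, and that of $\log\gamma_t$ is $-\dv\Gamma[\gamma_t]+Uv\cdot\nabla\log\gamma_t$. Subtracting and integrating against $\rho_0$ shows that the relative entropy stays finite and
\begin{equation}\label{eq:entropy}
\frac{\dd}{\dd t}\KL(\rho_t|\gamma_t)=-\mathcal P(\rho_t).
\end{equation}

We combine these identities under the following hypothesis, in which $\kappa\ge1$ is fixed and $\eps\in(0,1]$:
\begin{equation}\label{eq:hyp}
\begin{gathered}
\frac\eps\kappa I\preceq\Sigma\preceq\kappa\eps I,\qquad |U|\le\kappa,\qquad
|\mu|+|A+V\Sigma|+|b+V\mu|\le\kappa\sqrt\eps,\\
\xi\cdot U\xi\ge\frac{|\xi|^2}{\kappa},\qquad \xi\cdot\Sigma^{-1}U\xi\ge\frac{|\xi|^2}{\kappa\eps}\qquad(\xi\in\R^d).
\end{gathered}
\end{equation}
It involves only the controls and the Gaussian solution, not $\rho$. It implies $\|z^\beta\|\le C_\beta\eps^{-|\beta|/2}$, so by \eqref{eq:embed}
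\begin{equation}\label{eq:moments}
\mom_k(\rho|\gamma)^2\le C_k\,\eps^{-k}\|D\|^2 .
\end{equation}
A linear change of variables alters $z$ by an orthogonal matrix. Hence \eqref{eq:moments} also holds when $\mom_k$ is computed in the original coordinates.

The Gaussian part of the denominator is handled by the following lemma, proved in Appendix~\ref{app:mult}.

\begin{lemma}\label{lem:mult}
For each $\eta\in(0,1)$ there are $c_1,\eps_1>0$, depending only on $d,\kappa,\eta$, with the following property. Assume \eqref{eq:hyp} with $\eps\le\eps_1$. Then every vector field $w\in\F^\infty$ admits a decomposition $w/G=g+r$ with $g\in\F^\infty$ and
\[
\|g-w\|\le\eta\|w\|,\qquad |r(x)|+|\nabla r(x)|\le e^{-c_1/\eps}\|w\|\,e^{3|x|^2/4}\quad(x\in\R^d).
\]
\end{lemma}

\begin{proposition}[Dissipation inequality]\label{prop:diss}
There are $\eps_0,c,L>0$, depending only on $d$ and $\kappa$, such that under \eqref{eq:hyp} with $\eps\le\eps_0$, every compactly supported probability measure $\rho$ satisfies
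\[
\mathcal P(\rho)-\frac L\eps\,\mathcal E(\rho)\ \ge\ \frac{2c}{\eps}\|D\|^2+\frac1\kappa\int|v|^2\dd\rho-e^{-c/\eps}.
\]
\end{proposition}
\begin{proof}
Constants $C$ depend only on $d$ and $\kappa$.

\emph{Step 1: $w$ controls $D$.}
Since $D(0)=0$, we have $\|D\|\le\|\nabla D\|$, and \eqref{eq:ccr} gives $\|xD\|\le C\|\nabla D\|$. Thus $\|w+\nabla D\|=\|mD\|\le C\sqrt\eps\,\|\nabla D\|$. For small $\eps$, using Lemma~\ref{lem:schur} for the last bound, we get
\begin{equation}\label{eq:coer}
\|D\|\le\|\nabla D\|\le2\|w\|,\qquad \|mD\|\le C\sqrt\eps\,\|w\|,\qquad\|\omega D\|_\rho\le C\|w\|.
\end{equation}

\emph{Step 2: the energy.}
Write $\Gamma[\gamma]=Fx+f$, where $F=A+V\Sigma$ and $f=b+V\mu$. By \eqref{eq:ccr}, \eqref{eq:hyp} and \eqref{eq:coer},
\[
\langle\Gamma[\gamma]\cdot\nabla D,D\rangle=\sum_{i,j}F_{ij}\langle\partial_iD,\partial_jD\rangle+\langle f\cdot\nabla D,D\rangle\le C\sqrt\eps\,\|w\|^2 .
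\]
The other term of $\mathcal E$ is $\int(mD-w)\cdot Uw\,\dd\rho/Z$. Lemma~\ref{lem:schur} and \eqref{eq:coer} therefore give
\begin{equation}\label{eq:E}
\mathcal E(\rho)\le-\frac1\kappa\|w\|_\rho^2+C\sqrt\eps\,\|w\|^2 .
\end{equation}

\emph{Step 3: the entropy.}
We have $v=(G/Z)(w/G)$ and $\nabla(G/Z)=(G/Z)v$. The product rule yields
\[
\St(Uv)=\frac GZ\,\St\Big(U\frac wG\Big)+v\cdot Uv .
\]
Insert $w/G=g+r$ from Lemma~\ref{lem:mult}, with $\eta$ to be chosen. In the term containing $g$, write $G/Z=1-D/Z$. By Lemma~\ref{lem:stein},
\begin{equation}\label{eq:split}
\mathcal P(\rho)=\langle\Sigma^{-1}Ug,w\rangle+\int v\cdot Uv\,\dd\rho-\int D\,\St(Ug)\frac{\dd\rho}Z+\int G\,\St(Ur)\frac{\dd\rho}Z .
\end{equation}
The first term is at least $(\kappa^{-1}-\kappa^2\eta)\|w\|^2/\eps$. The second is at least $\kappa^{-1}\int|v|^2\dd\rho$.

For the third, note that $|\Sigma^{-1}(x-\mu)|\le C\omega/\eps$. Lemma~\ref{lem:schur} gives $\|g\|_\rho\le\|w\|_\rho+\eta\|w\|$, and then
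\[
\|\omega^{-1}\St(Ug)\|_\rho\le\|Ug\|+\frac C\eps\|g\|_\rho\le\frac C\eps\big((\eps+\eta)\|w\|+\|w\|_\rho\big).
\]
By Cauchy--Schwarz and \eqref{eq:coer}, the absolute value of the third term is at most
\[
\frac C\eps\big((\eps+\eta)\|w\|^2+\|w\|\,\|w\|_\rho\big),
\]
where $C$ does not depend on $\eta$.

For small $\eps$ we have $\omega G\le Ce^{|x|^2/8}$. By Lemma~\ref{lem:schur} with $\theta=7/8$, the absolute value of the fourth term is at most $C\eps^{-1}e^{-c_1/\eps}\|w\|$.

Now fix $\eta$ small, and then $\eps_0$ small. Young's inequality gives
\begin{equation}\label{eq:P}
\mathcal P(\rho)\ge\frac{\|w\|^2}{2\kappa\eps}-\frac{C_0}{\eps}\|w\|_\rho^2+\frac1\kappa\int|v|^2\dd\rho-e^{-c_1/\eps},\qquad C_0=C_0(d,\kappa).
\end{equation}

\emph{Step 4: cancellation.}
Take $L=\kappa C_0$, so that the terms $\|w\|_\rho^2$ from \eqref{eq:E} and \eqref{eq:P} cancel. Decrease $\eps_0$ until $CL\sqrt{\eps_0}\le1/(4\kappa)$, and use $\|D\|\le2\|w\|$. The claim follows with $c=\min\{c_1,1/(32\kappa)\}$.
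\end{proof}

\begin{theorem}[$H$-theorem]\label{thm:H}
There are $\eps_0,c,L>0$, depending only on $d$ and $\kappa$, with the following property. Let $\gamma_t$ solve \eqref{eq:gauss} and satisfy \eqref{eq:hyp} with a $C^1$ function $\eps(t)\le\eps_0$ such that $|\dot\eps|\le\eps^{3/2}$. Then, for every admissible $\rho_0$,
\[
\frac{\dd}{\dd t}\Big[\KL(\rho_t|\gamma_t)+\frac{L}{2\eps}\|Z_{\rho_t}-Z_{\gamma_t}\|^2\Big]\le-\frac c\eps\|Z_{\rho_t}-Z_{\gamma_t}\|^2+e^{-c/\eps}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:energy} and \eqref{eq:entropy}, the derivative equals $-\mathcal P+L\mathcal E/\eps-L\dot\eps\|D\|^2/(2\eps^2)$. The last term is at most $c\|D\|^2/\eps$ once $L\sqrt{\eps_0}\le2c$. Apply Proposition~\ref{prop:diss}.
\end{proof}

\section{Reachability from non-Gaussian inputs}\label{sec:reach}

A compactly supported input stays compactly supported, so it cannot become a nondegenerate Gaussian in finite time. It can do so asymptotically, under bounded controls that use no information about the input.

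\begin{theorem}\label{thm:reach}
Let $\hat\gamma=\mathcal N(\hat\mu,\hat\Sigma)$ with $\hat\Sigma\succ0$, and set
\[
A(t)=\eps(t)I,\quad B(t)=\eps(t)\hat\Sigma^{-1},\quad V=-I,\quad b=\hat\mu,\qquad \eps(t)=\log^{-2}(e+t).
\]
For every admissible $\rho_0$ and every $k\ge1$, there is $C<\infty$ such that the solution of \eqref{eq:pde} satisfies
\[
\int_0^T\mom_k(\rho_t|\hat\gamma)^2\,\dd t\le C\log^{2k-2}(e+T)\qquad(T>0).
\]
For each $\delta>0$ there is $N=N(\delta,d)$ such that the set $\{t\le T:\mathcal W(\rho_t|\hat\gamma)>\delta\}$ has measure $O(\log^NT)$. In particular, $W_2(\rho_t,\hat\gamma)\to0$ as $t\to\infty$ along a set of density one.
\end{theorem}
\begin{proof}
The measure $\hat\gamma$ is a constant solution of \eqref{eq:gauss}. Apply \eqref{eq:change} with $S=\sqrt\eps\,\hat\Sigma^{-1/2}$. In the new variables,
\[
B=U=I,\qquad \Sigma=\eps I,\qquad b=\mu=\sqrt\eps\,\hat\Sigma^{-1/2}\hat\mu,\qquad A+V\Sigma=\frac{\dot\eps}{2\eps}I .
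\]
Moreover, $|\dot\eps|=2\eps^{3/2}/(e+t)\le\eps^{3/2}$. Thus \eqref{eq:hyp} holds with $\kappa=1+|\hat\Sigma^{-1/2}\hat\mu|$.

Choose $t_0$ with $\eps(t_0)\le\eps_0$. The moments are bounded on $[0,t_0]$. The measure $\rho_{t_0}$ is the image of $\rho_0$ under a smooth diffeomorphism, so it is admissible. Since $e^{-c/\eps(t)}$ is integrable and the functional in Theorem~\ref{thm:H} is nonnegative,
\[
\int_{t_0}^\infty\frac{\|D_t\|^2}{\eps(t)}\,\dd t<\infty .
\]
By \eqref{eq:moments}, $\mom_k^2\le C_k\eps(T)^{1-k}\|D_t\|^2/\eps(t)$ on $[t_0,T]$. This proves the first claim. The second follows from \eqref{eq:mm} and Markov's inequality, and the last from a diagonal argument in $\delta$.
\end{proof}

\begin{remark}
Some regularity of the input is necessary. Equal tokens stay equal, so a Dirac mass remains a Dirac mass under all controls.
\end{remark}

\section{Asymptotic dynamics}\label{sec:asym}

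We now keep the parameters constant in time. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\caption{Asymptotics for non-Gaussian inputs. The first two rows bound averages over large depth. They follow from Theorems~\ref{thm:mf} and \ref{thm:tokens}, and the last two from Theorem~\ref{thm:threshold}.}\label{tab}
\begin{tabular}{lll}
\hline
\textbf{Regime}&\textbf{State}&\textbf{Squared moment error $\mom_k^2$}\\
\hline
\eqref{eq:stab}, $\eps\le\eps_0$&any admissible density&$O(e^{-c/\eps})$\\
\eqref{eq:stab}, $\eps\le\eps_0$&almost every prompt&$O(\eps^{1-k}(\log n)^{d+1}/n+e^{-c/\eps})$\\
\eqref{eq:sym}, $\lambda_{\max}(A)<1$&any stable equilibrium&$O(n^{-2\alpha})$\\
\eqref{eq:sym}, $\lambda_{\max}(A)>1$&almost every prompt&diverges for $k\ge2$\\
\hline
\end{tabular}
\end{table}

\subsection{Asymptotic dynamics for a weak feed-forward term}

Fix $A,B,V,b$ with $B\succ0$. Assume that the covariance equation in \eqref{eq:gauss} has an equilibrium $\Sigma_\infty\succ0$ and that
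\begin{equation}\label{eq:stab}
BV+V^\top B\prec0,\qquad \Sigma_\infty^{-1}V+V^\top\Sigma_\infty^{-1}\prec0 .
\end{equation}
No commutation is required. For symmetric $V$, the second condition is the local stability condition of \cite[Theorem 4.5]{ajz}. The assumptions hold whenever $V=-sI$ with $s>0$ and $\Re\spec(A)>0$. In that case $\Sigma_\infty^{-1}=2s\int_0^\infty e^{-tA^\top}Be^{-tA}\dd t$.

We multiply the feed-forward term by $\eps$, that is, we use the parameters $(\eps A,B,V,\eps b)$. For small $\eps$, system \eqref{eq:gauss} then has the equilibrium
\[
\gamma_\eps=\mathcal N(\mu_\eps,\eps\Sigma_\infty),\qquad \mu_\eps=-\eps\big(V+\eps(A+V\Sigma_\infty B)\big)^{-1}b .
\]
In the next two theorems, $\eps_0$ and $c$ depend only on $A,B,V,b,\Sigma_\infty$. The constants $C_k$, $C_\delta$ and $C(\rho_0)$ depend also on the indicated quantity. None depends on $\eps$, $n$ or $T$.

\begin{theorem}\label{thm:mf}
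Assume \eqref{eq:stab}. There are $\eps_0,c>0$ such that, for $0<\eps\le\eps_0$, every admissible $\rho_0$, every $k\ge1$ and every $T>0$,
\[
\frac1T\int_0^T\mom_k(\rho_t|\gamma_\eps)^2\,\dd t\le C_k\Big(\frac{C(\rho_0)}{\eps^kT}+e^{-c/\eps}\Big).
\]
For each $\delta>0$, the set of times at which $\mathcal W(\rho_t|\gamma_\eps)>\delta$ has upper density at most $C_\delta e^{-c/\eps}$.
\end{theorem}
\begin{proof}
Apply \eqref{eq:change} with $S=B^{1/2}$. The new value matrix is $S^{-1}(BV)S^{-1}$. Its product on the left with the new inverse covariance is $\eps^{-1}S^{-1}(\Sigma_\infty^{-1}V)S^{-1}$. Also $\mu_\eps=O(\eps)$. So \eqref{eq:stab} gives \eqref{eq:hyp}, with $\kappa$ independent of $\eps$. Integrating Theorem~\ref{thm:H} yields
\[
c\int_0^T\|D_t\|^2\dd t\le\eps\,\KL(\rho_0|\gamma_\eps)+\frac L2\|D_0\|^2+\eps Te^{-c/\eps}.
\]
The first two terms on the right are bounded uniformly in $\eps$. Use \eqref{eq:moments}, and halve $c$ to absorb the powers of $\eps$ multiplying the exponential. The last claim follows from \eqref{eq:mm}.
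\end{proof}

For finitely many tokens, no assumption on the distribution of the prompt is needed beyond the exclusion of a null set.

\begin{theorem}\label{thm:tokens}
Assume \eqref{eq:stab}. There are $\eps_0,c>0$ such that, for $0<\eps\le\eps_0$, $n\ge2$, $k\ge1$ and Lebesgue-almost every initial condition of \eqref{eq:ode},
\[
\limsup_{T\to\infty}\frac1T\int_0^T\mom_k(\rho^n_t|\gamma_\eps)^2\,\dd t\le C_k\Big(\frac{(\log n)^{d+1}}{\eps^{k-1}n}+e^{-c/\eps}\Big).
\]
If the initial tokens are independent with admissible law $\rho_0$, then for every $T>0$,
\[
\frac1T\int_0^T\mathbb E\,\mom_k(\rho^n_t|\gamma_\eps)^2\,\dd t\le C_k\Big(\frac{C(\rho_0)}{\eps^kT}+\frac{(\log n)^{d+1}}{\eps^{k-1}n}+e^{-c/\eps}\Big).
\]
\end{theorem}
\begin{proof}
Reduce to $B=I$ as above and write $\gamma=\gamma_\eps$. Let $P_{ij}=e^{x_i\cdot x_j}/(nZ(x_i))$ be the attention matrix. Differentiating the right-hand side of \eqref{eq:ode} gives the Jacobian blocks
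\begin{equation}\label{eq:jac}
J_{ij}=\delta_{ij}\nabla\Gamma[\rho^n](x_i)+P_{ij}V\big[I+(x_j-\nabla\log Z(x_i))x_i^\top\big].
\end{equation}
Let $\Phi_t$ be the flow on $\R^{nd}$, and put
\[
\ell_t=\log\frac{(\gamma^{\otimes n}\circ\Phi_t)\det\nabla\Phi_t}{\gamma^{\otimes n}},\qquad\text{so that}\qquad\int e^{\ell_t}\,\dd\gamma^{\otimes n}=1 .
\]
Since $\gamma$ is stationary, $\St(\Gamma[\gamma])=0$. Liouville's formula and $\nabla\log Z=m-v$ give
\[
\frac{\dot\ell_t}{n}=\mathcal P(\rho_t^n)+\frac1n\sum_iP_{ii}\big[\tr V+x_i\cdot V(x_i-m(x_i)+v(x_i))\big].
\]
By Young's inequality and $P_{ii}\le1$,
\begin{equation}\label{eq:ell}
\frac{\dot\ell_t}{n}\ge\mathcal P(\rho_t^n)-\frac1\kappa\int|v|^2\dd\rho_t^n-\frac Cn\sum_iP_{ii}\,\omega(x_i)^2 .
\end{equation}

For $R\ge1$, Lemma~\ref{lem:schur} with $\theta=1-R^{-2}$ shows that every configuration satisfies
\begin{equation}\label{eq:trace}
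\sum_{|x_i|\le R}P_{ii}=\int_{|x|\le R}e^{|x|^2}\frac{\dd\rho^n}{Z}\le eR^{2d}.
\end{equation}
Take $R^2=8\log n$. For $|x|>R$ we have $\omega^2\le Ce^{|x|^2/4}/n$, and \eqref{eq:embed} gives $\int e^{|x|^2/4}\dd\rho^n\le C\|Z\|\le C(1+\|D\|)$. Therefore
\[
\frac Cn\sum_iP_{ii}\,\omega(x_i)^2\le\frac{C'}n\big((\log n)^{d+1}+\|D\|\big)\le\frac{C''(\log n)^{d+1}}{n}+\frac c\eps\|D\|^2 .
\]
Combine this with \eqref{eq:ell}, Proposition~\ref{prop:diss} and \eqref{eq:energy}. Along every trajectory,
\begin{equation}\label{eq:path}
\frac c\eps\int_0^T\|D_t\|^2\dd t\le\frac{\ell_T}{n}+\frac L{2\eps}\|D_0\|^2+T\Big(\frac{C''(\log n)^{d+1}}{n}+e^{-c/\eps}\Big).
\end{equation}

Markov's inequality gives $\gamma^{\otimes n}(\ell_T>2\log T)\le T^{-2}$. By Borel--Cantelli, almost every initial condition has $\ell_T\le2\log T$ for all large integers $T$. The left-hand side of \eqref{eq:path} is nondecreasing in $T$, so integer times suffice. The first claim follows from \eqref{eq:moments}, after halving $c$.

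For independent tokens, Jensen's inequality gives
\[
\mathbb E\,\ell_T-n\KL(\rho_0|\gamma)\le\log\int e^{\ell_T}\dd\gamma^{\otimes n}=0 .
\]
Also, $\|D_0\|$ is bounded in terms of the support of $\rho_0$. Taking expectations in \eqref{eq:path} proves the second claim.
\end{proof}

\begin{remark}
For large $n$ and $\eps=c/\log n$, the first bound is $C_k(\log n)^{d+k}/n$. Up to logarithms, this is the error of $n$ independent Gaussian samples. It applies almost surely to prompts drawn from any joint density, including mixtures, heavy-tailed laws and dependent tokens.
\end{remark}

\begin{remark}[On the symmetry of $B$]
The condition $B+B^\top\succ0$ of \cite{ajz} does not ensure even linear stability outside the Gaussian family. Let $d=2$, let $B$ be the rotation by $\vartheta\in(0,\pi/2)$, and take the parameters $(\eps B,B,-I,0)$. Writing $\log Z_\rho(\xi)=\eps|\xi|^2/2+\varphi(\xi)$ and linearizing \eqref{eq:pde} gives
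\[
\partial_t\varphi(\xi)=-\xi\cdot\mathbb E\,\nabla\varphi(BY),\qquad Y\sim\mathcal N(\eps\xi,\eps I).
\]
By the mean value property, $(\xi_1+i\xi_2)^k$ is an eigenfunction with eigenvalue $-k\eps^{k-1}e^{i(k-1)\vartheta}$. This has positive real part for some $k$.
\end{remark}

\subsection{The sharp threshold for symmetric parameters}

We now drop the smallness assumption and consider
\begin{equation}\label{eq:sym}
V=-I,\qquad B\succ0,\qquad A=\Sigma B\ \text{ with }\ \Sigma\succ0,\qquad b\in\R^d .
\end{equation}
The eigenvalues of $A$ are positive. Whatever their size, $\gamma=\mathcal N(b,\Sigma)$ attracts all nondegenerate solutions of \eqref{eq:gauss} \cite[Section 4]{ajz}. We call an equilibrium of \eqref{eq:ode} \emph{stable} if its Jacobian has no eigenvalue with positive real part. This includes every Lyapunov stable equilibrium.

The Jacobian is not symmetric. We use the following form of an estimate of Kahan \cite{kahan}, proved in Appendix~\ref{app:kahan}. Here $|\cdot|_F$ is the Frobenius norm and $H_+$ is the positive part of $H$.

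\begin{lemma}\label{lem:kahan}
If $H$ is real symmetric and $H+E$ has no eigenvalue with positive real part, then $|H_+|_F\le2|E|_F$.
\end{lemma}

\begin{theorem}\label{thm:threshold}
Assume \eqref{eq:sym}, let $\lambda=\lambda_{\max}(A)$, and let $n\ge2$.
\begin{enumerate}
\item If $\lambda<1$, all trajectories of \eqref{eq:ode} are bounded. There are $\alpha>0$ and constants $C_k$, independent of $n$, such that every stable equilibrium satisfies
\begin{equation}\label{eq:eq}
\mom_k(\rho^n|\gamma)\le C_kn^{-\alpha}\qquad(k\ge1).
\end{equation}
Outside a null set of initial conditions, the limit of every convergent trajectory satisfies \eqref{eq:eq}.
\item If $\lambda>1$, then for almost every initial condition there is $a>0$ such that $\max_{i,j}|x_i(t)-x_j(t)|\ge ae^{(\lambda-1)t}$ for all $t\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
After the reduction to $B=I$ we have $A=\Sigma$, $|\Sigma|=\lambda$ and $b=\mu$. The system is $\dot x_i=v(x_i)=m(x_i)-\nabla\log Z(x_i)$.

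Let $\lambda>1$. Take a unit vector $u$ with $\Sigma u=\lambda u$, and put $s=\max_{i,j}u\cdot(x_i-x_j)$. The points $\nabla\log Z(x_i)$ lie in the convex hull of the tokens, so $\dot s\ge(\lambda-1)s$ for almost every $t$. Since $s(0)>0$ outside a null set, part 2 follows.

From now on let $\lambda<1$. Convexity of $\log Z$ gives $x_i\cdot\nabla\log Z(x_i)\ge\log Z(x_i)\ge|x_i|^2-\log n$. Hence
\[
x_i\cdot\dot x_i\le|\mu||x_i|-(1-\lambda)|x_i|^2+\log n,
\]
and trajectories are bounded. Let $\rho$ be the empirical measure of a stable equilibrium, so that $v$ and $w$ vanish on its support.

\emph{Step 1: a priori bounds.}
We have $0=\int x\cdot w\,\dd\rho=\langle w,\nabla Z\rangle=\langle mZ,\nabla Z\rangle-\|\nabla Z\|^2$. By \eqref{eq:ccr},
\[
\|\nabla Z\|\le\|mZ\|\le\lambda\|\nabla Z\|+(|\mu|+\lambda\sqrt d)\|Z\| ,
\]
so $\|\nabla Z\|\le C\|Z\|$. Since $\|Z\|^2=\iint e^{x\cdot y}\dd\rho\,\dd\rho$, Jensen's inequality for $s\log s$ gives
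\[
\|Z\|^2\log\|Z\|^2\le\iint x\cdot y\,e^{x\cdot y}\,\dd\rho\,\dd\rho=\|\nabla Z\|^2 .
\]
Therefore $\|Z\|\le C$. As $e^{|x_i|^2}\le n^2\|Z\|^2$, all tokens lie in a ball of radius $R=C\sqrt{\log n}\ge1$.

At a token $x$ we have $\nabla\log Z(x)=m$, where $m=m(x)$. Convexity and $Z(m)\le\|Z\|e^{|m|^2/2}$ yield
\[
\log Z(x)\le\log Z(m)+m\cdot(x-m)\le C+\tfrac12|x|^2-\tfrac12|x-m|^2 .
\]
Since $|x-m|\ge(1-\lambda)|x|-|\mu|$, there is $\theta\in(0,1/2)$, depending only on $\lambda$, such that $Z\le Ce^{\theta|x|^2}$ on the support of $\rho$. Fix $q\in(1,2]$ with $q\theta<1/2$. By \eqref{eq:embed},
\begin{equation}\label{eq:Zq}
\int Z^q\,\dd\rho\le C\,\|e^{q\theta|x|^2}\|\,\|Z\|\le C .
\end{equation}

\emph{Step 2: stability.}
Conjugate the Jacobian \eqref{eq:jac} by the block diagonal matrix with blocks $Z(x_i)^{1/2}I$. The result is $H+E$, where $H$ is block diagonal with symmetric blocks $\nabla v(x_i)$, and
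\[
E_{ij}=-\tilde P_{ij}\big[I+(x_j-m(x_i))x_i^\top\big],\qquad \tilde P_{ij}=\frac{e^{x_i\cdot x_j}}{n\sqrt{Z(x_i)Z(x_j)}} .
\]
The matrix $\tilde P$ is positive semidefinite and similar to the stochastic matrix $P$, so its eigenvalues lie in $[0,1]$. By \eqref{eq:trace}, $|\tilde P|_F^2\le\tr P\le eR^{2d}$. Hence $|E|_F^2\le CR^{2d+4}$, and Lemma~\ref{lem:kahan} gives
\begin{equation}\label{eq:divplus}
\int(\dv v)_+^2\,\dd\rho\le\frac dn|H_+|_F^2\le\frac{C(\log n)^{d+2}}{n}.
\end{equation}

\emph{Step 3: Gaussianity.}
Apply Lemma~\ref{lem:stein} with $g=w=Zv$. Since $v$ vanishes on the support of $\rho$,
\[
\|w\|^2\le\langle\Sigma^{-1}w,w\rangle=\int Z\dv v\,\dd\rho .
\]
Convexity of $\log Z$ gives $\dv v\le\tr\Sigma\le d$. The exponent conjugate to $q$ is at least $2$. So H\"older's inequality, \eqref{eq:Zq} and \eqref{eq:divplus} give
\[
\|w\|^2\le C\Big(\frac{(\log n)^{d+2}}{n}\Big)^{1-1/q}.
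\]
By the Hermite recursion $\mathrm{He}_{\beta+e_i}=(z_i-\partial_{z_i})\mathrm{He}_\beta$, every polynomial $p$ can be written as $\int p\,\dd\gamma+\St g$ with a polynomial field $g$. Lemma~\ref{lem:stein} then gives $|\int p\,\dd(\rho-\gamma)|\le C_p\|w\|$. This proves \eqref{eq:eq} for any $\alpha<(1-1/q)/2$.

Finally, for a $C^1$ diffeomorphism of Euclidean space, the points whose orbits converge to a fixed point having an eigenvalue of modulus greater than one form a null set \cite{lee}. Applying this to the time-one map of \eqref{eq:ode} proves the last claim of part 1.
\end{proof}

\section{Conclusions}\label{sec:concl}

In the regimes studied here, the Gaussian Transformer governs far more than Gaussian inputs. Repulsive attention and an affine feed-forward term dissipate relative entropy without any noise. As a result, the mean--covariance equations predict the whole token distribution at most large depths, up to the errors quantified above. They do so for admissible densities and almost all finite prompts, even though the moment equations of those inputs do not close.

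The main open question is whether, under \eqref{eq:sym} with $\lambda_{\max}(A)<1$, every admissible density converges exactly to the Gaussian. Theorem~\ref{thm:threshold} excludes stable equilibria far from it, but does not assert that stable equilibria exist. Theorems~\ref{thm:mf} and \ref{thm:tokens} bound persistent oscillations for small $\eps$, but do not exclude them. Other questions concern the dependence on the dimension, nonlinear feed-forward layers and several heads.

\appendix
\section{Proofs of technical results}\label{app}

\subsection{Proof of Lemma~\ref{lem:mult}}\label{app:mult}

\begin{proof}
Let $\psi=\log G=\mu\cdot x+\frac12x\cdot\Sigma x$ and $K=\lfloor\theta/\eps\rfloor$, with $\theta\in(0,1)$ to be chosen. Let $\Pi$ truncate power series at degree $K$. Comparing coefficients gives $\|\Pi(x_if)\|\le\sqrt K\|f\|$ and $\|\Pi(x_ix_jf)\|\le K\|f\|$. By \eqref{eq:hyp}, the operator $\mathcal Tf=\Pi(\psi f)$ on $\F$ has norm at most $C(\sqrt{\eps K}+\eps K)\le C\sqrt\theta$.

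Put $h=(e^{-\psi}-1)w$, which is an entire function, and define
\[
g=w+\Pi h,\qquad r=h-\Pi h .
\]
Then $w/G=g+r$ and $g\in\F^\infty$. Multiplication by $\psi$ does not lower degrees, so $\Pi(\psi^jw)=\mathcal T^jw$ for $j\ge1$. Thus $\Pi h=(e^{-\mathcal T}-I)w$. Fixing $\theta=\theta(d,\kappa,\eta)$ small gives $\|g-w\|\le\eta\|w\|$.

For small $\eps$ we have $|\psi(\zeta)|\le1+|\zeta|^2/8$ on $\mathbb C^d$. The pointwise bound in $\F$, applied to $w$ and $\Pi h$, gives
\begin{equation}\label{eq:growth}
|h(\zeta)|+|r(\zeta)|\le C\|w\|e^{5|\zeta|^2/8}\qquad(\zeta\in\mathbb C^d).
\end{equation}
Apply Cauchy's estimate with radius $\sqrt K$ on complex lines through the origin. The homogeneous part of $h$ of degree $j$ is then bounded by $C\|w\|e^{5K/8}(|\zeta|/\sqrt K)^j$. Summing over $j>K$, we get $|r(\zeta)|\le C\|w\|e^{-3K/8}$ for $|\zeta|\le\sqrt K/e$. Using \eqref{eq:growth} outside this ball, we conclude that
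\[
|r(\zeta)|\le Ce^{-K/(16e^2)}\|w\|\,e^{11|\zeta|^2/16}\qquad(\zeta\in\mathbb C^d).
\]
Cauchy's estimate on unit discs gives the same bound for $\nabla r$, with $3/4$ in place of $11/16$. The lemma follows with $c_1=\theta/(32e^2)$ and $\eps_1$ small.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kahan}}\label{app:kahan}

\begin{proof}
After a unitary change of basis, $H+E=\Lambda+N$, where $\Lambda$ is diagonal with $\Re\Lambda\preceq0$ and $N$ is strictly upper triangular. Since $H$ is Hermitian, $N-N^*$ is the off-diagonal part of $E-E^*$. Hence $|N+N^*|_F=|N-N^*|_F\le2|E|_F$. Taking Hermitian parts gives
\[
H=\Re\Lambda+Y,\qquad Y=\tfrac12(N+N^*)-\tfrac12(E+E^*),\qquad |Y|_F\le2|E|_F .
\]
Therefore $|H_+|_F^2=\tr(H_+H)\le\tr(H_+Y)\le2|H_+|_F|E|_F$.
\end{proof}

\end{document}
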